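\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\BC}{\mathcal{B}}
\newcommand{\EC}{\mathcal{E}}
\newcommand{\FC}{\mathcal{F}}
\newcommand{\IC}{\mathcal{I}}
\newcommand{\JC}{\mathcal{J}}
\newcommand{\PC}{\mathcal{P}}
\newcommand{\SC}{\mathcal{S}}
\newcommand{\XC}{\mathcal{X}}
\newcommand{\YC}{\mathcal{Y}}
\newcommand{\ZC}{\mathcal{Z}}
\newcommand{\NX}{\overline{\XC}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\poly}{poly}

\title{On Rounding with Unit Error in Strictly and Nearly Strictly
$\Delta$-modular ILP, and a Fixed-Parameter Algorithm}
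\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A \in \ZZ^{m \times n}$ be strictly $\Delta$-modular, that is, its rank is $n$ and its $n \times n$ minors lie in $\{0,\pm\Delta\}$. For $b \in \ZZ^m$, let $\PC_I(A,b)$ be the convex hull of the integer solutions of $Ax \leq b$.

A real solution of this system can be turned into an integer point that violates each inequality by at most $\Delta-1$, and an error linear in $\Delta$ is unavoidable. We show that a bounded number of integrality constraints reduces the error to $1$. There is an integer matrix $W$, whose number of rows is bounded in terms of $\Delta$ alone, such that
$$
\PC_I(A,b) \subseteq \conv\{x \in \RR^n \colon Ax \leq b,\ Wx \text{ is integer}\} \subseteq \PC_I(A,b+\one) \quad \text{for every } b \in \ZZ^m.
$$
This gives a deterministic algorithm, fixed-parameter tractable in $\Delta$, for strictly $\Delta$-modular integer programs whose objective is bounded on the LP relaxation. It either proves infeasibility or finds an integer point that is at least as good as every feasible one and violates each inequality by at most $1$. The error $1$ is optimal in both results. With error $0$, the matrix $W$ may need $n/2$ rows already for $\Delta=2$, and the optimization problem is W[1]-hard.

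Both results extend, with $k$ as a second parameter, to matrices with $k$ extra columns and $k$ extra rows, provided that the extra rows keep the minors bounded. This covers totally unimodular problems with a constraint in any finite abelian group, and nearly totally unimodular matrices with bounded minors. The case of arbitrary $\Delta$-modular matrices remains open.
\end{abstract}

\section{Basic Definitions and Notations}

We write $A_i$ for the $i$-th row of a matrix $A$, and $A_{\JC}$ for the rows with indices in $\JC$. The set $\JC$ is \emph{independent} if these rows are linearly independent. It is a \emph{base} if, in addition, $A_{\JC}$ is square. Floors and ceilings of vectors are taken componentwise.

\begin{definition}
Let $A$ be an integer matrix of full column rank. By $\Delta(A)$ we denote the maximum of $|\det A_{\JC}|$ over all bases $\JC$. The matrix is \emph{$\Delta$-modular} if $\Delta(A) \leq \Delta$, and \emph{strictly $\Delta$-modular} if $|\det A_{\JC}| = \Delta$ for every base $\JC$.
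\end{definition}

\begin{definition}
A matrix $A \in \ZZ^{m \times n}$ has \emph{type $(\Delta,k)$} if
\begin{equation}\label{blocks}
A = \begin{pmatrix} B & B' \\ C & C' \end{pmatrix},
\end{equation}
where $B$ is strictly $\delta$-modular for some $\delta$, the matrix $\binom{B}{C}$ is $\Delta$-modular, $C$ has at most $k$ rows, and $B'$ has at most $k$ columns. The entries of $B'$ and $C'$ are arbitrary integers. Informally, such matrices are \emph{nearly strictly $\Delta$-modular}.
\end{definition}

For $b \in (\ZZ \cup \{+\infty\})^m$ and $W \in \ZZ^{p \times n}$, put
\begin{gather*}
\PC(A,b) = \{x \in \RR^n \colon Ax \leq b\}, \qquad \PC_I(A,b) = \conv\bigl(\PC(A,b) \cap \ZZ^n\bigr),\\
\PC_W(A,b) = \conv\{x \in \PC(A,b) \colon Wx \in \ZZ^p\}.
\end{gather*}

A strictly $\Delta$-modular matrix has type $(\Delta,0)$. A $\Delta$-modular matrix with $n+k$ rows has type $(\Delta,k)$, up to the order of its rows. Next, suppose that the minors of all orders of a matrix are at most $\Delta$ in absolute value, and that it becomes totally unimodular (TU) after $k$ rows and $k$ columns are deleted. Such a \emph{nearly TU} matrix has type $(\Delta,k)$ once an identity matrix is appended to its TU block. The new rows get the right-hand side $+\infty$.

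Now let $T$ be a TU matrix of full column rank $d$, and put $\|g\|_T = \|Tg\|_\infty$. A vector $g \in \ZZ^d$ is \emph{short} if $\|g\|_T \leq 1$. It is \emph{elementary} if $g$ or $-g$ is a column of $T_{\JC}^{-1}$ for some base $\JC$. A real vector $\lambda$ with $\lambda^\top T = 0$ is a \emph{dependency}. We use three standard facts, see \cite[Chapter~19]{Schrijver} and \cite{Tutte}.
\begin{enumerate}
\item[(F1)] For integer vectors $l$ and $l'$, all vertices of the polytope $\{g \colon l \leq Tg \leq l'\}$ are integer.
\item[(F2)] Elementary vectors are short. Every short vector is a sum of elementary vectors $r$ whose images $Tr$ have pairwise disjoint supports.
\item[(F3)] Every dependency $\lambda$ is a non-negative combination of dependencies with entries in $\{0,\pm1\}$, whose non-zero entries have the same signs as the corresponding entries of $\lambda$. For rational $\lambda$, such a combination can be found in polynomial time.
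\end{enumerate}

\section{A connection with unit error between ILP and mixed-integer LP}

If $\Delta(A)=1$, then $\PC_I(A,b) = \PC(A,b)$. For larger $\Delta = \Delta(A)$, these polyhedra are related up to an error of order $\Delta$. Due to Gribanov, Malyshev \& Shumilov \cite{GMS}, at each vertex of $\PC_I(A,b)$ some $n$ linearly independent inequalities have slack less than $\Delta$. In the opposite direction, the relaxation of Gomory \cite{Gomory} turns a vertex of $\PC(A,b)$ into an integer point that violates each inequality by less than $\Delta$. The $1 \times 1$ matrix $(\Delta)$ and the point $1/2$ show that a rounding error of this order cannot be avoided.

We prove that, for matrices of type $(\Delta,k)$, a bounded number of integrality constraints brings the error down to $1$.

\begin{theorem}\label{main_th}
There is a computable function $f$ with the following property. For every matrix $A$ of type $(\Delta,k)$, there is a matrix $W \in \ZZ^{p \times n}$ with $p \leq f(\Delta,k)$, such that every $x \in \RR^n$ with $Wx \in \ZZ^p$ is a convex combination of points $z \in \ZZ^n$ satisfying
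\begin{equation}\label{rounding}
\lfloor Ax \rfloor - \one \leq Az \leq \lceil Ax \rceil + \one \qquad\text{and}\qquad (C\ \,C')\,z = (C\ \,C')\,x.
\end{equation}
Consequently, for every right-hand side $b$,
$$
\PC_I(A,b) \subseteq \PC_W(A,b) \subseteq \PC_I(A,b+\one).
$$
\end{theorem}

The plan of the proof is as follows. Rounding with respect to a TU matrix violates none of its inequalities, but it leaves an error in an abelian group. The classical repair adds several elementary vectors, and these may pile up on one row. We write the group constraint on a set of rows that no local exchange can shrink, and we fix the few rows that carry rare group elements. The remaining error can then be repaired by a single short vector, with no loss in the objective.

\subsection{Reduction to a TU matrix with labelled rows}

Let $B$ have $d$ columns. By adding zero rows, we may assume that $C$ has exactly $k$ rows. Fix a base $\BC$ of $B$ and put
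$$
T = B B_{\BC}^{-1}, \qquad \Phi = \delta\, C B_{\BC}^{-1}, \qquad G = \ZZ^d / B_{\BC}\ZZ^d.
$$
The matrix $T$ contains an identity matrix, and its $d \times d$ minors lie in $\{0,\pm1\}$. So $T$ is TU. The matrix $\Phi$ is integer, and $|G| = \delta \leq \Delta$. For $k=0$, this is the usual passage to group-constrained TU problems, see \cite{NSZ,NNSZ}. Define the homomorphism
$$
\gamma \colon \ZZ^d \to \ZZ^k \times G, \qquad \gamma(s) = \bigl(\Phi s,\ s + B_{\BC}\ZZ^d\bigr),
$$
and let $\phi \colon \ZZ^k \times G \to \ZZ^k$ be the projection.

For any base $\JC$, the entries of $\Phi T_{\JC}^{-1} = \delta\, C B_{\JC}^{-1}$ are, up to sign, $d \times d$ minors of $\binom{B}{C}$. Hence
\begin{equation}\label{elementary}
\|\Phi r\|_\infty \leq \Delta \quad\text{for every elementary vector } r.
\end{equation}
So $\gamma(r)$ lies in the set $\Sigma = \{a \in \ZZ^k \times G \colon \|\phi(a)\|_\infty \leq \Delta\}$. We have $\Sigma = -\Sigma$ and $|\Sigma| \leq q := \Delta(2\Delta+1)^k$.

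\begin{definition}
A set $\XC$ of rows of $T$ is a \emph{carrier} if $\gamma(s) = 0$ for all $s \in \ZZ^d$ with $T_{\XC}s = 0$. The set of the remaining rows of $T$ is denoted by $\NX$.
\end{definition}

Every base is a carrier, and so is every maximal independent subset of a carrier. Let $\XC$ be an independent carrier. Extend it to a base $\JC$, and let $r^i$, $i \in \JC$, be the columns of $T_{\JC}^{-1}$. For $i \in \XC$, we call $\gamma_i = \gamma(r^i) \in \Sigma$ the \emph{label} of $i$. The matrix $T_{\XC}$ vanishes on $s - \sum_{i \in \XC}(T_i s)r^i$, so
\begin{equation}\label{labels}
\gamma(s) = \sum_{i \in \XC} (T_i s)\,\gamma_i \quad\text{for all } s \in \ZZ^d.
\end{equation}

A \emph{pattern} is a vector $\tau \in \{0,\pm1\}^{\XC}$. It defines the polytope
$$
\FC(\tau) = \{g \in \RR^d \colon T_{\XC}\,g = \tau,\ \|g\|_T \leq 1\},
$$
which may be empty. By (F1) and \eqref{labels}, each vertex $g$ of $\FC(\tau)$ is short and has $\gamma(g) = \sum_i \tau_i\gamma_i$.

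\begin{definition}
Let $N \geq 1$, and let $\XC$ be an independent carrier. A label is \emph{frequent} if at least $N$ rows of $\XC$ have it. The set of frequent labels is denoted by $\Sigma^*$. Select $N$ rows with each frequent label, and let $\XC^0$ be the set of all selected rows. The carrier, together with this selection, is \emph{$N$-thin} if
\begin{equation}\label{thin}
\|\lambda_{\XC^0}\|_1 \leq q\,\|\lambda_{\NX}\|_1 \quad\text{for every dependency } \lambda.
\end{equation}
\end{definition}

The next proof is a group version of the familiar switching argument for maximum cuts.

\begin{lemma}\label{thin_lm}
For every $N$, an $N$-thin carrier exists. It can be found in time $2^{qN} \cdot \poly(\text{input size})$.
\end{lemma}

\begin{proof}
Start with any base $\XC$ and any selection. We can test \eqref{thin} by one linear program for each of the at most $2^{qN}$ sign vectors of $\lambda_{\XC^0}$. Suppose that it fails. Both sides of \eqref{thin} are additive over the decomposition in (F3), so we obtain a violating dependency $\lambda$ with entries in $\{0,\pm1\}$.

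For $i \in \XC \cap \supp(\lambda)$, the element $\lambda_i\gamma_i$ lies in $\Sigma$. Hence some value $a$ is taken on a set $\IC$ of more than $\|\lambda_{\NX}\|_1$ such rows. Put
$$
\XC' = (\XC \setminus \IC) \cup \bigl(\supp(\lambda) \cap \NX\bigr).
$$
Then $|\XC'| < |\XC|$. If $s \in \ZZ^d$ and $T_{\XC'}s = 0$, then $\sum_{i \in \IC}\lambda_i T_i s = \lambda^\top Ts = 0$. By \eqref{labels},
$$
\gamma(s) = \sum_{i \in \IC}(T_i s)\,\gamma_i = \Bigl(\sum_{i \in \IC}\lambda_i T_i s\Bigr)a = 0.
$$
So $\XC'$ is a carrier. We replace $\XC$ by a maximal independent subset of $\XC'$, recompute the labels and the selection, and repeat. There are at most $d$ replacements.
\end{proof}

\subsection{Short vectors with prescribed patterns}

For a vector $\bar c \in \RR^d$ and a pattern $\tau$ with $\FC(\tau) \neq \emptyset$, put
$$
\psi(\tau) = \max\{\bar c^\top g \colon g \in \FC(\tau)\}.
$$
A \emph{sub-pattern} of a pattern is obtained by replacing some of its entries with zeros. We first find rows on which we can pass to sub-patterns at almost no cost. The argument is a weighted form of the choice of a free set for a set mapping, in the sense of Erd\H{o}s \& Hajnal \cite{EH}.

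\begin{lemma}\label{free_lm}
Let $\kappa \geq 1$ be an integer, $K = q\kappa$, $0 < \varepsilon < 1$, and
\begin{equation}\label{N_bound}
N > \kappa + 3^K K q (K+2)/\varepsilon.
\end{equation}
Let $\XC$ be $N$-thin, and let $\bar c = T^\top y^0$, where $y^0_{\XC} = 0$ and $\|y^0\|_1 = M$. Then there is a set $\YC \subseteq \XC^0$, containing exactly $\kappa$ rows with each frequent label, with the following property. If $\supp(\sigma) \subseteq \YC$, $\FC(\sigma) \neq \emptyset$, and $\tau$ is a sub-pattern of $\sigma$, then
$$
\FC(\tau) \neq \emptyset \qquad\text{and}\qquad \psi(\tau) \geq \psi(\sigma) - \varepsilon M.
$$
\end{lemma}

\begin{proof}
By scaling, assume that $M \in \{0,1\}$. Note that $|\bar c^\top g| \leq M\|g\|_T$ for all $g$. Also, for any vector $y$ and any $g \in \FC(\sigma)$,
\begin{equation}\label{weak}
y^\top T g \leq y_{\XC}^\top\sigma + \|y_{\NX}\|_1.
\end{equation}
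To each pattern $\tau$ with at most $K$ non-zero entries, we assign one certificate $y^\tau$.

Suppose that $\FC(\tau) = \emptyset$. By the Farkas lemma, some dependency $y$ has $y_{\XC}^\top\tau + \|y_{\NX}\|_1 < 0$. By (F3), we can take its entries in $\{0,\pm1\}$. This vector $y^\tau$ satisfies
\begin{equation}\label{cert1}
(y^\tau_{\XC})^\top\tau + \|y^\tau_{\NX}\|_1 \leq -1.
\end{equation}
Thus $\|y^\tau_{\NX}\|_1 \leq K$, and \eqref{thin} gives $\|y^\tau_{\XC^0}\|_1 \leq qK$.

Suppose that $\FC(\tau) \neq \emptyset$. By LP duality, there is a vector $y^\tau$ with
\begin{equation}\label{cert2}
T^\top y^\tau = \bar c, \qquad (y^\tau_{\XC})^\top\tau + \|y^\tau_{\NX}\|_1 = \psi(\tau).
\end{equation}
The dual objective is linear on each orthant. So we can take $y^\tau$ to be a vertex of the intersection of $\{y \colon T^\top y = \bar c\}$ with an orthant. Its support is then independent, and each non-zero entry equals $\bar c^\top r$ for an elementary vector $r$. Hence $\|y^\tau\|_\infty \leq 1$, and \eqref{cert2} gives $\|y^\tau_{\NX}\|_1 \leq K+1$. Applying \eqref{thin} to the dependency $y^\tau - y^0$, we get $\|y^\tau_{\XC^0}\|_1 \leq q(K+2)$.

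So $\|y^\tau_{\XC^0}\|_1 \leq q(K+2)$ in both cases. Now, for each frequent label, draw $\kappa$ of its selected rows at random without replacement. This gives a list $i_1,\dots,i_t$ with $t \leq K$. Fix $\omega \in \{0,\pm1\}^t$, and let $\tau$ be the pattern with $\tau_{i_j} = \omega_j$ and zeros elsewhere. Condition on the rows $i_j$ with $\omega_j \neq 0$. This determines $y^\tau$, and each remaining $i_j$ is uniform on at least $N-\kappa$ rows of $\XC^0$. Therefore
$$
\mathbb{E} \sum_{j \colon \omega_j = 0} |y^\tau_{i_j}| \leq \frac{Kq(K+2)}{N-\kappa}.
$$
Sum this over all $\omega$ and use \eqref{N_bound}. For some outcome $\YC = \{i_1,\dots,i_t\}$, we get
$$
\sum_{i \in \YC \setminus \supp(\tau)} |y^\tau_i| < \varepsilon \quad\text{for every pattern $\tau$ supported in } \YC.
$$

Let $\sigma$ and $\tau$ be as in the statement. Then $(y^\tau_{\XC})^\top\sigma < (y^\tau_{\XC})^\top\tau + \varepsilon$. If $\FC(\tau)$ were empty, \eqref{weak} and \eqref{cert1} would give $0 < -1+\varepsilon$. So it is non-empty, and \eqref{weak} and \eqref{cert2} give $\psi(\sigma) \leq \psi(\tau) + \varepsilon$. This is the claim for $M=1$. For $M=0$, both values of $\psi$ are zero.
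\end{proof}

To use Lemma~\ref{free_lm}, we need one pattern $\sigma$ with large support and $\FC(\sigma) \neq \emptyset$. It comes from the parity argument of Ghouila-Houri \cite{GH}, combined with sign balancing as in B\'ar\'any \& Grinberg \cite{BG}.

\begin{lemma}\label{parity_lm}
For every $\xi \in \ZZ^d$, there is a short vector $u(\xi) \equiv \xi \pmod 2$ with $\|\Phi u(\xi)\|_\infty \leq k\Delta$.
\end{lemma}

\begin{proof}
By (F1), there is $v \in \ZZ^d$ with $\lfloor T\xi/2 \rfloor \leq Tv \leq \lceil T\xi/2 \rceil$. Then $\xi - 2v$ is short. Write it as $r^1 + \dots + r^t$ according to (F2). Every signed sum of the $r^j$ is short and congruent to $\xi$ modulo $2$.

A vertex of the polytope $\{\theta \in [-1,1]^t \colon \sum_j \theta_j\Phi r^j = 0\}$ has at most $k$ coordinates different from $\pm1$. Move each of them to a nearest sign. By \eqref{elementary}, the resulting signed sum $u$ has $\|\Phi u\|_\infty \leq k\Delta$.
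\end{proof}

Note that $T_i u(\xi) \neq 0$ exactly when $T_i\xi$ is odd. The next lemma also secures a gain in the objective, which will pay for the loss $\varepsilon M$ in Lemma~\ref{free_lm}. Its entropy step follows the proof of Chang's lemma by Impagliazzo, Moore \& Russell \cite{IMR}.

\begin{lemma}\label{gain_lm}
Let $\XC$ be an independent carrier, $\YC \subseteq \XC$, $1 \leq |\YC| \leq K$, and $\bar c \in \RR^d$. Let $\SC$ be the set of short vectors $u$ such that
\begin{enumerate}
\item $T_i u = 0$ for all $i \in \XC \setminus \YC$;
\item $T_i u = 0$ for at most one $i \in \YC$;
\item $\|\Phi u\|_\infty \leq k\Delta$.
\end{enumerate}
Then some $u \in \SC$ has $\bar c^\top u \geq \psi(0)/\bigl(5\,(7K+1)!\bigr)$.
\end{lemma}

\begin{proof}
The set $\SC$ is symmetric, and it is non-empty by Lemma~\ref{parity_lm}. Let $\alpha$ be the maximum of $\bar c^\top u$ over $\SC$. Then $|\bar c^\top g| \leq \alpha$ for all $g \in \conv(\SC)$.

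Choose $\xi \in \{0,1\}^d$ uniformly among the vectors for which $T_i\xi$ is odd on $\YC$ and even on $\XC \setminus \YC$. Then $u(\xi) \in \SC$. For some pattern $\sigma$, the event $\EC = \{T_{\XC}\,u(\xi) = \sigma\}$ has probability at least $2^{-K}$. Call a row $i \in \NX$ \emph{biased} if $\Pr[\,T_i\xi \text{ is odd} \mid \EC\,] > 3/4$. Let $\IC$ be a maximal set of biased rows such that $\XC \cup \IC$ is independent.

The set $\XC \cup \IC$ extends to a base, whose determinant is $\pm1$. So the parities of $T_{\IC}\,\xi$ are uniform on $\{0,1\}^{\IC}$. Given $\EC$, each parity vector has probability at most $2^{K-|\IC|}$, and hence the entropy of these parities is at least $|\IC|-K$. On the other hand, each of them has entropy less than $5/6$, because it is biased. By subadditivity, $|\IC| \leq 6K$.

Put $V = \{h \colon T_{\XC \cup \IC}\,h = 0\}$. By the maximality of $\IC$, all biased rows vanish on $V$. The point $\bar u = \mathbb{E}[\,u(\xi) \mid \EC\,]$ lies in $\FC(\sigma)$, and $|T_i\bar u| \leq 3/4$ for all unbiased $i \in \NX$. So $\bar u \pm h \in \FC(\sigma)$ whenever $h \in V$ and $\|h\|_T \leq 1/4$. By \eqref{labels}, all vertices of $\FC(\sigma)$ belong to $\SC$. It follows that
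\begin{equation}\label{onV}
|\bar c^\top h| \leq 4\alpha\,\|h\|_T \quad\text{for all } h \in V.
\end{equation}

Let $t = |\YC \cup \IC| \leq 7K$. By Lemma~\ref{parity_lm}, the vectors $T_{\YC \cup \IC}\,u \bmod 2$ with $u \in \SC$ include every vector that has at most one zero on $\YC$. These vectors span $\mathbb{F}_2^t$. So there are $u^1,\dots,u^t \in \SC$ such that the $\{0,\pm1\}$-matrix with columns $T_{\YC \cup \IC}\,u^j$ has an odd determinant.

Take $g \in \FC(0)$ with $\bar c^\top g = \psi(0)$. By Cramer's rule, $g = h + \sum_j \beta_j u^j$ with $h \in V$ and $|\beta_j| \leq t!$. Then $\|h\|_T \leq 1 + t \cdot t!$, and \eqref{onV} gives
$$
\psi(0) \leq 4\alpha(1 + t \cdot t!) + \alpha\, t \cdot t! \leq 5\,(t+1)!\,\alpha. \qedhere
$$
\end{proof}

\subsection{The correction lemma}

For $e \in \ZZ^{\Sigma^*}$, put $[e] = \sum_{a \in \Sigma^*} e_a\,a \in \ZZ^k \times G$.

\begin{lemma}\label{correction_lm}
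For every integer $R \geq 1$, there is a number $N$, computable from $\Delta$, $k$ and $R$, with the following property. Let $\XC$ be an $N$-thin carrier and $c \in \RR^d$. Then there is a linear function $\ell \colon \RR^{\Sigma^*} \to \RR$ such that, for every $e \in \ZZ^{\Sigma^*}$ with $\|e\|_\infty \leq R$, some short vector $g$ satisfies
$$
\gamma(g) = [e], \qquad c^\top g \geq \ell(e), \qquad T_{\XC \setminus \XC^0}\,g = 0.
$$
\end{lemma}

\begin{proof}
If $\Sigma^* = \emptyset$, take $g=0$. So assume that $\Sigma^* \neq \emptyset$.

\emph{The constants.} We work with vectors $\mu$ indexed by the pairs $(a,\varsigma) \in \Sigma^* \times \{\pm1\}$. For integer $\mu$, put $\chi(\mu) = \sum \varsigma\,\mu_{a,\varsigma}\,a$. Consider the polyhedra
\begin{equation}\label{counts}
\Bigl\{\mu \geq 0 \colon \sum \varsigma\,\mu_{a,\varsigma}\,\phi(a) = \beta\Bigr\}, \qquad \beta \in \ZZ^k,\quad \|\beta\|_\infty \leq k\Delta.
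\end{equation}
Each extreme ray of their recession cone has an integer generator. After multiplication by $|G|$, this generator lies in the kernel of $\chi$. For given $\Delta$ and $k$, there are finitely many possibilities for $G$, $\Sigma^*$ and $\beta$. So one computable integer $D \geq 1$ bounds the entries of all these multiplied generators and of all vertices of the polyhedra \eqref{counts}. Put
$$
\kappa = 14qRD + 2, \qquad K = q\kappa, \qquad \varepsilon = \frac{1}{15\,(7K+1)!},
$$
and let $N$ be the least integer satisfying \eqref{N_bound}.

\emph{A pattern and its sub-patterns.} Let $M = \max\{c^\top g \colon g \in \FC(0)\}$. By LP duality,
$$
c = T_{\XC}^\top w + \bar c, \qquad \bar c = T^\top y^0, \qquad y^0_{\XC} = 0, \qquad \|y^0\|_1 = M
$$
for some $w$ and $y^0$. For this $\bar c$, we have $\psi(0) = M$. Take $\YC$ from Lemma~\ref{free_lm}, and then $u$ from Lemma~\ref{gain_lm}. Put $\sigma = T_{\XC}\,u$ and $\alpha = \bar c^\top u$. Then $\alpha \geq 3\varepsilon M$.

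Since $\pm u \in \FC(\pm\sigma)$, Lemma~\ref{free_lm} gives $\psi(\pm\tau) \geq \pm\alpha - \varepsilon M$ for every sub-pattern $\tau$ of $\sigma$. So, for each sign, $\FC(\pm\tau)$ has a vertex $g$ with
\begin{equation}\label{value}
c^\top g \geq \pm(w^\top\tau + \alpha) - \varepsilon M.
\end{equation}

Split $\supp(\sigma)$ into the classes $\{i \colon \gamma_i = a,\ \sigma_i = \varsigma\}$, and let $\nu_{a,\varsigma}$ be their sizes. Let $\mu$ be an integer vector with $0 \leq \mu \leq \nu$. Form a sub-pattern $\tau$ by keeping a uniformly random set of $\mu_{a,\varsigma}$ rows from each class. Then $\sum_i \tau_i\gamma_i = \chi(\mu)$, and $\mathbb{E}[w^\top\tau] = L(\mu)$ for a linear function $L$. By \eqref{value}, there are short vectors $g^+$ and $g^-$, with patterns supported in $\YC$, such that
\begin{equation}\label{two_signs}
\gamma(g^\pm) = \pm\chi(\mu), \qquad c^\top g^\pm \geq \pm\bigl(L(\mu) + \alpha\bigr) - \varepsilon M.
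\end{equation}

\emph{A central vector of counts.} By \eqref{labels}, the vector $\nu$ lies in the polyhedron \eqref{counts} with $\beta = \Phi u$. By Carath\'eodory's theorem, $\nu = \nu^0 + \sum_j \theta_j\rho^j$ with at most $2q$ terms in the sum. Here $\theta_j \geq 0$, the entries of $\nu^0$ and $\rho^j$ lie in $[0,D]$, and each $\rho^j$ is an integer vector with $\chi(\rho^j) = 0$. Put
$$
\rho = R \sum_{j \colon \theta_j \geq 3R} \rho^j.
$$
Then $\chi(\rho) = 0$ and $3\rho \leq \nu$. If $\rho_{a,1} = \rho_{a,-1} = 0$ for some $a$, then
$$
\kappa - 1 \leq \nu_{a,1} + \nu_{a,-1} \leq 2(D + 2q \cdot 3R \cdot D) \leq 14qRD,
$$
which is false. So each $a \in \Sigma^*$ has a sign $\varsigma_a$ with $\rho_{a,\varsigma_a} \geq R$.

\emph{The correction.} For $e \in \RR^{\Sigma^*}$, let $\hat e$ have the entry $\varsigma_a e_a$ at each position $(a,\varsigma_a)$, and zeros elsewhere. Define $\ell(e) = L(\hat e)$. Now let $e$ be integer with $\|e\|_\infty \leq R$. Then $\chi(\hat e) = [e]$, and $0 \leq j\rho \pm \hat e \leq \nu$ for $j \in \{1,2\}$.

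Use $g^+$ from \eqref{two_signs} for $\mu = j\rho + \hat e$, and $g^-$ for $\mu = j\rho - \hat e$. Both vectors have $\gamma$-value $[e]$, and the better one satisfies
$$
c^\top g \geq \ell(e) + \bigl|\,jL(\rho) + \alpha\,\bigr| - \varepsilon M.
$$
Finally, $\alpha = 2\bigl(L(\rho) + \alpha\bigr) - \bigl(2L(\rho) + \alpha\bigr)$. Hence $|jL(\rho) + \alpha| \geq \alpha/3 \geq \varepsilon M$ for one of the two values of $j$. For this $j$, we get $c^\top g \geq \ell(e)$.
\end{proof}

\subsection{Proof of Theorem~\ref{main_th}}\label{proof_sec}

Choose an integer $R_0 \geq 1$ such that the following statements hold for every abelian group $G$ of order at most $\Delta$ and every $\Sigma^* \subseteq \Sigma$:
\begin{enumerate}
\item[(a)] if $h$ lies in the subgroup generated by $\Sigma^*$ and $\|\phi(h)\|_\infty \leq k\Delta$, then $h = [e]$ for some $e$ with $\|e\|_\infty \leq R_0$;
\item[(b)] the lattice $\Lambda = \{e \in \ZZ^{\Sigma^*} \colon [e] = 0\}$ has a basis whose $\ell_\infty$-norms sum to at most $R_0$.
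\end{enumerate}
There are finitely many cases, so $R_0$ is computable from $\Delta$ and $k$. Take $N$ from Lemma~\ref{correction_lm} for $R = 3R_0$, and put $f(\Delta,k) = 2k + qN$. Let $\XC$ be an $N$-thin carrier, and let $\ZC$ be the set of its rows whose labels are not frequent. Then $|\ZC| \leq qN$.

Write $x = (x',x'')$ according to \eqref{blocks}, and put
$$
V_0 = \{x \in \RR^n \colon x'' = 0,\ Cx' = 0,\ B_{\ZC}\,x' = 0\}.
$$
Let the rows of $W$ form a basis of the lattice $\ZZ^n \cap V_0^\perp$. Then $p \leq f(\Delta,k)$, and $Wx \in \ZZ^p$ if and only if $x \in \ZZ^n + V_0$. The conditions \eqref{rounding} do not change when $x$ and $z$ are shifted by the same integer vector. So we may assume that $x \in V_0$.

Put $s = B_{\BC}\,x'$. Then $Ts = Bx'$, $\Phi s = 0$ and $T_{\ZC}\,s = 0$. Consider the finite set
$$
\Omega = \{v \in \ZZ^d \colon \gamma(v) = 0,\ \lfloor Ts \rfloor - \one \leq Tv \leq \lceil Ts \rceil + \one\}.
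$$
For $v \in \Omega$, the point $z = (B_{\BC}^{-1}v,\,0)$ is integer and satisfies \eqref{rounding}. So we have to show that $s \in \conv(\Omega)$. By the separation theorem, it suffices to find, for each $c \in \RR^d$, a point $v \in \Omega$ with $c^\top v \geq c^\top s$.

\emph{Rounding with respect to $T$.} The polytope $\Pi = \{v \in \RR^d \colon \lfloor Ts \rfloor \leq Tv \leq \lceil Ts \rceil\}$ has integer vertices, and $T_{\ZC}$ vanishes on it. Let $s^*$ be a vertex of $\Pi \cap \ker\Phi$ with $c^\top s^* \geq c^\top s$. The rows of $T$ that attain one of their bounds at $s^*$ have rank at least $d-k$. Hence $s^* = \sum_j \pi_j v^j$ is a convex combination of at most $k+1$ vertices $v^j$ of $\Pi$ that agree with $s^*$ on these rows.

Extend a maximal independent set of these rows to a base $\JC$. Then $v^j - s^*$ is a combination of at most $k$ columns of $T_{\JC}^{-1}$, with coefficients in $[-1,1]$. By \eqref{elementary}, $\|\Phi v^j\|_\infty \leq k\Delta$.

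\emph{Repairing the group constraint.} Since $T_{\ZC}\,v^j = 0$, formula \eqref{labels} shows that $\gamma(v^j)$ lies in the subgroup generated by $\Sigma^*$. By (a), there are integer vectors $e^j$ with $[e^j] = -\gamma(v^j)$ and $\|e^j\|_\infty \leq R_0$. Their average $\bar e = \sum_j \pi_j e^j$ satisfies $\sum_a \bar e_a\,\phi(a) = -\Phi s^* = 0$. Since $G$ is finite, $\bar e$ lies in the real span of $\Lambda$. By (b), it is a convex combination of points of $\Lambda$ at $\ell_\infty$-distance at most $R_0$ from it.

Let $\ell$ be the linear function given by Lemma~\ref{correction_lm} for $c$. One of these points, say $e^0$, has $\ell(e^0) \leq \ell(\bar e)$. We have $\|e^j - e^0\|_\infty \leq 3R_0$. So Lemma~\ref{correction_lm} gives short vectors $g^j$ with
$$
\gamma(g^j) = -\gamma(v^j), \qquad c^\top g^j \geq \ell(e^j - e^0).
$$
All the points $v^j + g^j$ lie in $\Omega$, and
$$
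\sum_j \pi_j\,c^\top(v^j + g^j) \geq c^\top s^* + \ell(\bar e) - \ell(e^0) \geq c^\top s.
$$
One of them is the required point $v$. This proves the first statement.

The first inclusion of the theorem holds because $W$ is integer. The second one holds because $Ax \leq b$ implies $\lceil Ax \rceil \leq b$. \qed

\section{The fixed-parameter algorithm}

\subsection{Related works}

Let us review what is known about the problem
\begin{equation}\label{ILP}
\max\{c^\top x \colon Ax \leq b,\ x \in \ZZ^n\}.
\end{equation}

Due to Artmann, Weismantel \& Zenklusen \cite{AWZ}, it is solvable in strongly polynomial time if $\Delta(A) \leq 2$. Due to N\"agele, Santiago \& Zenklusen \cite{NSZ} and N\"agele, N\"obel et al.\ \cite{NNSZ}, its feasibility can be decided in randomized polynomial time for strictly $\Delta$-modular matrices with $\Delta \leq 4$. Due to Aprile, Fiorini et al.\ \cite{Aprile}, it is polynomially solvable for nearly TU matrices with fixed $\Delta$ and $k$, if the TU block is the transpose of a network matrix. These algorithms are exact. They rely on Seymour's decomposition or on graph minor theory, neither of which is used here.

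For an arbitrary $\Delta$-modular matrix, the relaxation of Gomory \cite{Gomory} can be solved in time polynomial in $\Delta$ and the input size. It gives an integer point that is at least as good as the optimum and violates each inequality by at most $\Delta-1$. Small violations have also been studied for programs with few constraints, by Brinkop, Chen et al.\ \cite{Brinkop}. Due to Kuhlmann \& Weismantel \cite{KW}, finding a shortest non-zero vector of $A\ZZ^n$ in the $\ell_\infty$-norm is fixed-parameter tractable in $\Delta(A)$.

Gribanov, Malyshev \& Pardalos \cite{GMP} study the least $t$ such that a real point with all slacks at least $t$ guarantees an integer solution, for every $b$. They prove that $t \leq \Delta + O(\log(m-n))$, and they give an example with $t \geq (\Delta-2)/2$.

The exact equality $\PC_W(A,b) = \PC_I(A,b)$ was studied by Bader, Hildebrand et al.\ \cite{Bader} and by Paat, Schl\"oter \& Weismantel \cite{PSW}. These are the closest predecessors of Theorem~\ref{main_th}. Due to \cite{PSW}, a matrix $W$ with $O(\sqrt{\Delta})$ rows suffices if $m=n$, and a bounded number of rows suffices if $\Delta$ and $m-n$ are bounded. Due to Cevallos, Weltge \& Zenklusen \cite{CWZ}, $\Omega(\sqrt{n}/\log n)$ rows can be necessary already for $\Delta=2$.

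We prove the following result.

\begin{theorem}\label{alg_th}
There are a computable function $f_1$ and a deterministic algorithm with running time $f_1(\Delta,k) \cdot \poly(\text{input size})$ for the following task. The input consists of $\Delta$, $k$, a matrix $A$ of type $(\Delta,k)$ in the form \eqref{blocks}, a right-hand side $b$, and a vector $c \in \ZZ^n$ such that $c^\top x$ is bounded above on $\PC(A,b)$. The algorithm either correctly reports that \eqref{ILP} is infeasible, or returns $z \in \ZZ^n$ with
$$
Az \leq b + \one \qquad\text{and}\qquad c^\top z \geq c^\top x \ \text{ for all } x \in \PC(A,b) \cap \ZZ^n.
$$
The point $z$ satisfies the inequalities of the block $(C\ \,C')$ with no violation.
\end{theorem}

The degree of the polynomial does not depend on $\Delta$ or $k$. Table~\ref{tab} compares the results.

\begin{table}[ht]
\centering
\small
\begin{tabular}{||l|c|l|l||}
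\hline
Matrices & Violation & Running time & Source \\
\hline
$\Delta$-modular & $\Delta-1$ & polynomial in $\Delta$ and size & \cite{Gomory} \\
\hline
$2$-modular & $0$ & strongly polynomial & \cite{AWZ} \\
\hline
strictly $\Delta$-modular, $\Delta \leq 4$ (feasibility) & $0$ & randomized polynomial & \cite{NSZ,NNSZ} \\
\hline
nearly TU, transposed network block & $0$ & polynomial for fixed $\Delta$, $k$ & \cite{Aprile} \\
\hline
strictly $\Delta$-modular, any $\Delta$ & $1$ & $f_1(\Delta,0) \cdot \poly$ & this work \\
\hline
type $(\Delta,k)$ & $1$ & $f_1(\Delta,k) \cdot \poly$ & this work \\
\hline
\end{tabular}
\caption{Algorithms for the problem \eqref{ILP}}\label{tab}
\end{table}

\subsection{Proof of Theorem~\ref{alg_th} and its corollaries}

\begin{proof}[Proof of Theorem~\ref{alg_th}]
Compute $N$, an $N$-thin carrier (Lemma~\ref{thin_lm}) and the matrix $W$. Solve the problem
$$
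\max\{c^\top x \colon Ax \leq b,\ Wx \in \ZZ^p\}.
$$
Due to Lenstra \cite{Lenstra}, mixed-integer linear programming is fixed-parameter tractable in the number of integer variables, which here is $p \leq f(\Delta,k)$. This problem is a relaxation of \eqref{ILP}. If it is infeasible, we report so. Otherwise, let $x$ be its optimal solution.

Find $z^0 \in \ZZ^n$ with $Wz^0 = Wx$. Follow Subsection~\ref{proof_sec} for the point $x - z^0 \in V_0$, with the objective rewritten in the coordinates $s$. The points $s^*$ and $v^j$ are computed by linear programming. For each $j$, go through the at most $3^{qN}$ patterns $\tau$ supported in $\XC^0$. Whenever $\gamma(v^j) + \sum_i \tau_i\gamma_i = 0$ and $\FC(\tau) \neq \emptyset$, compute an optimal vertex $g$ of $\FC(\tau)$ and record the point $v^j + g \in \Omega$.

The patterns of the vectors $g^j$ from Subsection~\ref{proof_sec} are among those examined. So the best recorded point $v$ is at least as good as $s$. The point $z = z^0 + (B_{\BC}^{-1}v,\,0)$ satisfies \eqref{rounding} and $c^\top z \geq c^\top x$, and we return it.
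\end{proof}

\begin{corollary}
Let $U \in \ZZ^{m \times n}$ be TU, $b \in \ZZ^m$, and let $c^\top x$ be bounded above on $\PC(U,b)$. Let $\eta$ be a homomorphism from $\ZZ^n$ to a finite abelian group $H$, and let $h \in H$. Consider the problem
$$
\max\{c^\top x \colon Ux \leq b,\ \eta(x) = h,\ x \in \ZZ^n\}.
$$
In fixed-parameter time with parameter $|H|$, one can either prove that it is infeasible, or find $z \in \ZZ^n$ with $\eta(z) = h$ and $Uz \leq b + \one$ that is at least as good as every feasible point.
\end{corollary}

\begin{proof}
Find $x^0$ with $\eta(x^0) = h$, or detect that there is none. Let the columns of $Q$ form a basis of $\ker\eta$, and substitute $x = x^0 + Qy$. The matrix $\binom{U}{I}Q$ has type $(|H|,0)$, so Theorem~\ref{alg_th} applies.
\end{proof}

\begin{corollary}
Let $A$ be a matrix of type $(\Delta,k)$, given in the form \eqref{blocks}, and let $t \in \ZZ^m$. The closest vector problem $\min\{\|Az - t\|_\infty \colon z \in \ZZ^n\}$ can be solved with additive error at most $1$ in fixed-parameter time with parameters $\Delta$ and $k$.
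\end{corollary}

\begin{proof}
Up to the order of its rows, the matrix of the system $-\varrho\one \leq Az - t \leq \varrho\one$ has type $(\Delta,2k)$. By binary search, find an integer $\varrho \geq 0$ such that the algorithm of Theorem~\ref{alg_th} returns a point for $\varrho$, and either $\varrho = 0$ or it reports infeasibility for $\varrho - 1$. The optimum is at least $\varrho$, and the returned point has value at most $\varrho + 1$.
\end{proof}

A set of integer vectors is \emph{primitive} if every integer vector in its real span is an integer combination of its elements. Under a local primitivity condition, no integrality constraints are needed. In particular, the quantity studied in \cite{GMP} is then at most $1$.

\begin{corollary}
Let $A$ be strictly $\Delta$-modular, and let every independent set of at most $f(\Delta,0)$ rows of $A$ be primitive. Then $\PC(A,b-\one) \subseteq \PC_I(A,b)$ for every $b \in \ZZ^m$.
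\end{corollary}

\begin{proof}
By the assumption, we can take $W = A_{\ZC}$ in Subsection~\ref{proof_sec}. By (F1) for the matrix $T$, any $x \in \PC(A,b-\one)$ is a convex combination of points $y$ with $Ay \in \ZZ^m$ and $Ay \leq b - \one$. For each of them, $Wy$ is integer. So $y \in \PC_I(A,b)$ by Theorem~\ref{main_th}.
\end{proof}

\subsection{The unit error cannot be removed}

\begin{proposition}
For every $n$, there is a strictly $2$-modular matrix $A$ with $n$ columns and the following property. If $W \in \ZZ^{p \times n}$ and $\PC_W(A,b) = \PC_I(A,b)$ for all integer $b$, then $p \geq n/2$.
\end{proposition}

\begin{proof}
Let $U$ be the TU matrix of the linear forms $\pm s_i$ and $s_i - s_j$ on $\RR^n$. Let the columns of $Q$ form a basis of the lattice of integer vectors with even coordinate sum. Put $A = UQ$ and $s = Qx$. The space is covered by the countably many simplices
$$
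\{s \colon 1 \geq s_{i_1} - v_{i_1} \geq \dots \geq s_{i_n} - v_{i_n} \geq 0\},
$$
where $v \in \ZZ^n$ and $i_1,\dots,i_n$ is a permutation. Each of them has the form $\{s \colon Us \leq b\}$ with integer $b$. Its integer points are its $n+1$ vertices, and their coordinate sums are consecutive integers. Hence $\dim\PC_I(A,b) \leq n/2$. By the assumption, these polytopes $\PC_I(A,b)$ cover $\ker W$. So $n - p \leq n/2$.
\end{proof}

The next proof uses the standard formulation of the densest subgraph problem with precedence constraints.

\begin{proposition}
For strictly $\Delta$-modular matrices, the problem \eqref{ILP} is W[1]-hard with parameter $\Delta$. Hence Theorem~\ref{alg_th} fails with $b$ in place of $b + \one$, unless $\mathrm{FPT} = \mathrm{W}[1]$.
\end{proposition}

\begin{proof}
We reduce from the problem of deciding whether a graph with at least one edge has a clique on $t \geq 2$ vertices. Put $\Delta = \binom{t}{2} + 1$. Take integer variables $x_v, y_e \in [0,1]$ for the vertices and the edges, with the constraints
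$$
y_e \leq x_v \ \text{ for } v \in e, \qquad \sum_e y_e \equiv \Delta - 1 \pmod{\Delta}.
$$
Every solution selects at least $\binom{t}{2}$ edges together with their endpoints. So a solution with $\sum_v x_v \leq t$ exists if and only if the clique exists. The inequalities have a TU matrix of full column rank, and the congruence defines a coset of a lattice of index $\Delta$. Parametrizing this coset gives a strictly $\Delta$-modular problem.
\end{proof}

\subsection{Conclusions and directions for future research}

For matrices of type $(\Delta,k)$, the least error attainable with a bounded number of integrality constraints is exactly $1$. The same holds for fixed-parameter algorithms, unless $\mathrm{FPT} = \mathrm{W}[1]$.

We have not proved these statements for arbitrary $\Delta$-modular matrices. Our argument needs one homomorphism $\gamma$ that describes all the obstructions to integrality, and it needs the polytopes $\FC(\tau)$ to have integer vertices. A general $\Delta$-modular matrix provides neither. We conjecture that Theorem~\ref{main_th} still holds for such matrices, with $1$ replaced by an absolute constant.

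The function $f$ given by our proof is very large, and we did not try to optimize it. The matrix $4I$ shows that $\log_4\Delta$ integrality constraints can be necessary. It would be interesting to know whether a polylogarithmic number suffices for strictly $\Delta$-modular matrices.

\begin{thebibliography}{99}

\bibitem{Aprile}
Aprile, M., Fiorini, S., Joret, G., Kober, S., Seweryn, M.T., Weltge, S., Yuditsky, Y.: Integer programs with nearly totally unimodular matrices: the cographic case. In: Proceedings of SODA (2025)

\bibitem{AWZ}
Artmann, S., Weismantel, R., Zenklusen, R.: A strongly polynomial algorithm for bimodular integer linear programming. In: Proceedings of STOC (2017)

\bibitem{Bader}
Bader, J., Hildebrand, R., Weismantel, R., Zenklusen, R.: Mixed integer reformulations of integer programs and the affine TU-dimension of a matrix. Mathematical Programming \textbf{169} (2018)

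\bibitem{BG}
B\'ar\'any, I., Grinberg, V.S.: On some combinatorial questions in finite-dimensional spaces. Linear Algebra and its Applications \textbf{41} (1981)

\bibitem{Brinkop}
Brinkop, H., Chen, H., Chen, L., Jansen, K., Zhang, G.: Approximation algorithms for integer programming with resource augmentation. arXiv:2512.24302

\bibitem{CWZ}
Cevallos, A., Weltge, S., Zenklusen, R.: Lifting linear extension complexity bounds to the mixed-integer setting. In: Proceedings of SODA (2018)

\bibitem{EH}
Erd\H{o}s, P., Hajnal, A.: On the structure of set-mappings. Acta Math. Acad. Sci. Hungar. \textbf{9} (1958)

\bibitem{GH}
Ghouila-Houri, A.: Caract\'erisation des matrices totalement unimodulaires. C. R. Acad. Sci. Paris \textbf{254} (1962)

\bibitem{Gomory}
Gomory, R.E.: On the relation between integer and noninteger solutions to linear programs. Proc. Natl. Acad. Sci. USA \textbf{53} (1965)

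\bibitem{GMP}
Gribanov, D., Malyshev, D., Pardalos, P.: Diagonal Frobenius number via Gomory's relaxation and discrepancy. arXiv:2509.05629

\bibitem{GMS}
Gribanov, D.V., Malyshev, D.S., Shumilov, I.A.: On a simple connection between $\Delta$-modular ILP and LP, and a new bound on the number of integer vertices. arXiv:2203.03907

\bibitem{IMR}
Impagliazzo, R., Moore, C., Russell, A.: An entropic proof of Chang's inequality. SIAM Journal on Discrete Mathematics \textbf{28} (2014)

\bibitem{KW}
Kuhlmann, S., Weismantel, R.: A threshold phenomenon for the shortest lattice vector problem in the infinity norm. Preprint (2025)

\bibitem{Lenstra}
Lenstra, H.W.: Integer programming with a fixed number of variables. Mathematics of Operations Research \textbf{8} (1983)

\bibitem{NNSZ}
N\"agele, M., N\"obel, C., Santiago, R., Zenklusen, R.: Advances on strictly $\Delta$-modular IPs. In: Proceedings of IPCO (2023)

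\bibitem{NSZ}
N\"agele, M., Santiago, R., Zenklusen, R.: Congruency-constrained TU problems beyond the bimodular case. In: Proceedings of SODA (2022)

\bibitem{PSW}
Paat, J., Schl\"oter, M., Weismantel, R.: The integrality number of an integer program. Mathematical Programming \textbf{192} (2022). arXiv:1904.06874

\bibitem{Schrijver}
Schrijver, A.: Theory of Linear and Integer Programming. John Wiley \& Sons, Chichester (1986)

\bibitem{Tutte}
Tutte, W.T.: A class of Abelian groups. Canadian Journal of Mathematics \textbf{8} (1956)

\end{thebibliography}

\end{document}
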